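# Limits of Probabilistic Verification for Inexact ADMM: Markov's Inequality Is Sharp for the Objective Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the iterates of an inexact generalized ADMM can exceed their noise floor. We consider convex problems of unrestricted dimension that have a saddle point, conditionally centred proximal errors, and runs started at a saddle point. The time-averaged expected gap is then at most an explicit floor $\eta$. We show that, over long runs, this is the only restriction on the distribution of the gap. Every law on $[0,\infty)$ with mean at most $\eta$ is a limit of time-averaged laws of the gap, even under i.i.d. truncated Gaussian errors. For $N$ iterations with errors bounded by $\eta$, the worst-case expected fraction of iterates with gap above $t\eta$ is $(1-o(1))/t$ for $1\le t=o(\sqrt N/\log N)$. It becomes superpolynomially small once $t/(\sqrt N\log^2N)\to\infty$. Without the coupling constraint, the same fraction is at most $4\cdot2^{-t/2}$. Consequently, the Gaussian-type confidence levels that Hamadouche et al. observed for individual iterates do not extend to general convex problems.

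## I. INTRODUCTION

The alternating direction method of multipliers (ADMM) splits a convex problem into two subproblems coordinated by a multiplier [2]. On approximate hardware, or with truncated inner loops, the subproblems are solved with errors that never vanish. One then wants a certificate that the iterates stay near a noise floor with high probability.

Hamadouche, Wu, Wallace and Mota [1] proposed such a certificate. It consists of the mean proximal errors, a deviation $\gamma\varepsilon_0/\sqrt k$ and transient terms, and it carries the confidence level $1-4e^{-\gamma^2/2}$. Although stated for averages, it is validated through an *empirical probability*: the fraction of individual iterates whose objective gap lies below the bound. The experiments in [1] suggest the sharper level $1-2e^{-\gamma^2/2}$.

We ask for the best guarantee on this fraction that holds for all convex problems. Over long runs, the answer is the one given by Markov's inequality.

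### A. Background

**Definition 1 (Approximate proximal operator).** We write $x\in\operatorname{prox}^{\varepsilon}_g(\Gamma)$ if $x$ minimizes $g+\frac12\|\cdot-\Gamma\|^2$ to within $\varepsilon$. The *residual* is $r=x-\bar x$, where $\bar x=\operatorname{prox}_g(\Gamma)$.

**Definition 2 (Time-averaged law).** The time-averaged law of random variables $\Delta^1,\dots,\Delta^N$ is
$$\mu_N=\frac1N\sum_{k=1}^N\operatorname{Law}(\Delta^k).$$
Thus $\mu_N(u,\infty)$ is the expected fraction of indices with $\Delta^k>u$.

### B. Problem statement

We minimize $f(x,z)=g(x)+h(z)$ subject to $Ax+Bz=c$. The algorithm is the WLM-ADMM scheme of [1], with unit proximal weights and with the constant penalty matrix absorbed into $A,B,c,v$:
$$
\begin{aligned}
x^{k+1}&\in\operatorname{prox}_g^{\varepsilon_g^{k+1}}\big(x^k-A^\top(Ax^k+Bz^k-c+v^k)\big),\\
z^{k+1}&\in\operatorname{prox}_h^{\varepsilon_h^{k+1}}\big(z^k-B^\top(Ax^{k+1}+Bz^k-c+v^k)\big),\\
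v^{k+1}&=v^k+Ax^{k+1}+Bz^{k+1}-c .
\end{aligned}\tag{1}
$$
Given a saddle point $(x^\star,z^\star,v^\star)$, the *gap* is
$$\Delta^k=f(x^k,z^k)-f^\star+\langle v^\star,Ax^k+Bz^k-c\rangle\ge0 .$$
All our lower bounds have $v^\star=0$, so that $\Delta^k$ is the quantity $f^k-f^\star$ plotted in [1].

### C. Related work

*1) Inexact splitting.* The deterministic analyses in [3], [4] bound the gap at the averaged iterate through $\sum_k\sqrt{\varepsilon^k}$. The sequel [5] to [1] assumes conditionally centred residuals and uses Bernstein's inequality.

*2) Individual iterates.* Nearly parallel subspaces give slow last-iterate convergence for exact splitting methods [6], [7]. When one function is smooth and the step is suitably bounded, sharp objective bounds with additive errors are known for Douglas–Rachford splitting [8]. For stochastic nonexpansive iterations, [9] and [10] bound the mean-square fixed-point residual. The bounds in [10] are optimal up to logarithms, with lower bounds built from slow rotations. These works do not describe the distribution of the objective gap.

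*3) Tails.* Bounds logarithmic in the inverse failure probability hold for stochastic subgradient and proximal point iterates [11], and for a primal-dual method under strong convexity [12]. Occupation measures of noisy gradient flows are studied in [13]. Heavy tails in stochastic gradient descent have been traced to multiplicative noise [14], whereas our errors are additive and bounded. We know of no earlier determination of the worst-case empirical probability for ADMM.

### D. Our approach

A weak constraint makes the primal variable and the multiplier rotate slowly, as in [6], [7], [10]. Such a rotation stores the energy of the errors almost without loss. We add a nonsmooth term that is active only when the multiplier reaches a large radius. It converts almost all the stored energy into objective value, at a rate that we can prescribe. A quartic Lyapunov function controls this conversion, and Brouwer's theorem tunes it to a target distribution.

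### E. Contributions

Under the assumptions of Section II-A, and for runs started at a saddle point, we obtain three results.

- The possible limits of $\mu_N$, over all problems and dimensions, are exactly the laws with mean at most $\eta$ (Theorems 1 and 2). Averaging a fixed number of consecutive iterates does not remove any of these laws.
- For errors bounded by $\eta$, we find the worst-case tail at a finite horizon with its sharp constant, and we locate the end of its range up to logarithms (Theorem 3).
- The uncoupled method has an exponential tail under the same error model (Theorem 4).

### F. Organization

Section II contains the results and their proofs. Section III applies them to the empirical probability of [1], and Section IV concludes. Standard lemmas are collected in the Appendix.

## II. MAIN RESULTS

### A. Assumptions

**Assumption 1 (Problem).**

- **P.1** The functions $g,h$ are closed, proper and convex on finite-dimensional spaces, and a saddle point exists.
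- **P.2** $\Sigma_1=I-A^\top A\succeq0$ and $\Sigma_2=I-B^\top B\succeq0$.

**Assumption 2 (Errors).**

- **M.1** Each residual $r_x^k,r_z^k$ has mean zero, conditionally on everything computed before it.
- **M.2** $\mathbb E[\varepsilon_g^k+\varepsilon_h^k+\frac12\|Br_z^k\|^2]\le\eta$ for all $k$. We call $\eta$ the *floor*.
- **M.3** $\varepsilon_g^k,\varepsilon_h^k\le\varepsilon_0$ almost surely.

When the $z$-step is exact, $\eta$ can be taken to be the floor $\mathbb E[\varepsilon_g]$ of [1]. Multiplying all variables by $\varrho$ and all function values by $\varrho^2$ multiplies gaps and errors by $\varrho^2$. The value of $\eta$ is therefore only a normalization.

### B. Scenario 1: The mean gap

The first result is a standard energy estimate. We use the Douglas–Rachford form of the algorithm [15], with a lifting of the kind used in [16].

**Theorem 1 (Mean bound).** Assume P.1, P.2, M.1 and M.2. Put $D^2=\|x^0-x^\star\|_{\Sigma_1}^2+\|z^0-z^\star\|^2+\|v^0-v^\star\|^2$. Then
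$$\frac1N\sum_{k=1}^N\mathbb E\Delta^k\le\frac{D^2}{2N}+\eta .$$

*Proof.* Translate the saddle point to the origin and absorb the linear terms into $g,h$. Then $c=0$, $g,h\ge0$, $g(0)=h(0)=0$ and $\Delta=g+h$. Define the isometries $\tilde A=(A;\Sigma_1^{1/2};0)$ and $\tilde B=(B;0;\Sigma_2^{1/2})$, and let $Q=\operatorname{diag}(I,-I,-I)$. With $z^{-1}=z^0$, put
$$y^k=(v^k-Bz^k,\ \Sigma_1^{1/2}x^k,\ -\Sigma_2^{1/2}z^{k-1}),\qquad \hat y^k=Q(y^k+2\tilde Bz^k).$$
Substitution in (1) shows that the proximal inputs for $z^k$ (when $k\ge1$) and $x^{k+1}$ are $-\tilde B^\top y^k$ and $-\tilde A^\top\hat y^k$. It also gives
$$2y^{k+1}-y^k=\hat y^k+2\tilde Ax^{k+1}.\tag{2}$$
Set
$$P_z^k=\langle-\tilde B^\top y^k-z^k,z^k\rangle,\qquad P_x^{k+1}=\langle-\tilde A^\top\hat y^k-x^{k+1},x^{k+1}\rangle,\qquad \rho^k=y^k-y^{k+1}.$$
Then $\|\hat y^k\|^2=\|y^k\|^2-4P_z^k$ and $\|2y^{k+1}-y^k\|^2=\|\hat y^k\|^2-4P_x^{k+1}$. Hence
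$$P_z^k+P_x^{k+1}=\langle\rho^k,y^{k+1}\rangle=\tfrac12\big(\|y^k\|^2-\|y^{k+1}\|^2-\|\rho^k\|^2\big).\tag{3}$$
Lemma 3 with $u=0$ gives
$$g(x^k)\le P_x^k+\varepsilon_g^k+\langle r_x^k,\bar x^k\rangle+\tfrac12\|r_x^k\|^2,\tag{4}$$
and the same inequality holds for $h(z^k)$. Moreover,
$$-\rho^k=\big(Ax^{k+1}+Bz^k,\ \Sigma_1^{1/2}(x^{k+1}-x^k),\ \Sigma_2^{1/2}(z^{k-1}-z^k)\big).$$
By M.1, with $r_z^0=0$, we have $\mathbb E\|\rho^k\|^2\ge\mathbb E\|r_x^{k+1}\|^2+\mathbb E\|r_z^k\|^2_{\Sigma_2}$.

Append an exact $x$-step at time $N+1$, so that $P_x^{N+1}\ge0$. Sum (3) over $0\le k\le N$, insert (4), and take expectations. The result follows from $\frac12\|y^0\|^2-P_z^0=D^2/2$ and $\|r_z\|^2-\|r_z\|_{\Sigma_2}^2=\|Br_z\|^2$. ∎

**Remark 1.** Centring cannot be omitted. Take $A=B=0$, $h=0$, $g=\sigma|x|/2$, $x^0=0$ and $r_x^k=\sigma$. Then $\varepsilon_g^k\le\sigma^2$ and $x^k=(k+1)\sigma/2$ for $k\ge1$. The average gap grows linearly, although the convex-case bounds stated in [1] remain $O(\sigma^2)$.

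The last term in M.2 is also needed. Take $A=1$, $B=-1$, $g=\sigma|x|$, $h=0$, exact $x$-steps and random signs $r_z^k=\pm\sigma$, and start at zero. Then $x^k=r_z^{k-1}$ and $\Delta^k=2\varepsilon_h^k$ for $k\ge2$.

### C. A family of hard problems

Write $x=(x_0,x_1)$ and $z=(\tau,\zeta)$ in $\mathbb R\times\mathbb R^n$. The $z$-steps are exact. The $x$-residuals $r^k=(r_0^k,r_1^k)$ are i.i.d., with
$$\mathbb Er=0,\qquad \mathbb Err^\top=\tfrac2nI,\qquad \|r\|\le\Lambda .$$
Choose a small $\kappa>0$, weights $s_1,\dots,s_J>0$ with sum $s$, and thresholds $b_1,\dots,b_J$, subject to
$$n\ge\frac1\kappa,\quad b\ge\kappa^{-4},\quad\theta=\frac\kappa b,\quad N\ge\frac{b^2}\kappa,\quad\frac1b\le s\le\kappa,\quad b\le b_j\le2b.\tag{5}$$
Define
$$\psi(\tau)=\min\Big\{\sum_jb_j\tau_j:\ \sum_j\tau_j=\tau,\ 0\le\tau_j\le s_j\Big\},$$
with $\psi=+\infty$ outside $[0,s]$. The problem is
$$g=0,\qquad h(\tau,\zeta)=\begin{cases}\psi(\tau),&\|\zeta\|\le\tau,\\+\infty,&\text{otherwise},\end{cases}\qquad A=\operatorname{diag}(1,\theta I),\quad B=-I,\quad c=0.\tag{6}$$
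Its unique saddle point is the origin, where we start. The floor is $\frac12\mathbb E\|r\|^2=1+1/n$, and
$$\Delta^k=\psi(\tau^k)\ge b\tau^k .$$

Let $(w_0,w)=v+z$ be the input of $\operatorname{prox}_h$, and put $Y=\|w\|$. The first coordinate of (1) gives $w_0^k=\tau^{k-1}+r_0^k$, so $|w_0|\le\Lambda+1$. The proximal step projects $w$ onto the ball of radius $\tau$, where
$$w_0-\tau+(Y-\tau)_+\in\partial\psi(\tau).$$
If $\tau>0$, this forces $Y-\tau\ge b-\Lambda-1\ge b/2$ for small $\kappa$. Thus $\zeta$ is parallel to $w$, has norm $\tau$, and
$$Y+w_0-2\tau\in\partial\psi(\tau).\tag{7}$$
Put $\varphi(y)=\sum_js_j\mathbf 1\{y>b_j\}$ and $K=\Lambda+3$. Since $\psi^*(y)=\sum_js_j(y-b_j)_+$, relation (7) implies
$$\varphi(Y-K)\le\tau\le\varphi(Y+K).\tag{8}$$

Now let $\omega=\sqrt{1-\theta^2}$ and $p=\omega x_1$. With $+$ denoting the next iterate, the remaining coordinates of (1) read
$$
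\begin{aligned}
\tilde p&=\omega p+\theta\zeta,&\tilde w&=\omega(w-\zeta),\\
p^+&=\omega(\tilde p+r_1^+)-\theta\tilde w,\qquad&w^+&=\theta(\tilde p+r_1^+)+\omega\tilde w .
\end{aligned}\tag{9}
$$
The second line is a rotation. Put $E=\|p\|^2+Y^2$. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for expectation and probability averaged over $k=0,\dots,N$, and $\mathbb E_k$ for expectation given the first $k$ iterations. Including $k=0$, where $\Delta^0=0$, changes $\mu_N$ by at most $1/(N+1)$ in total variation and can only decrease its tails.

**Lemma 1 (Energy balance).** There are $\kappa_0,C>0$, depending only on $\Lambda$, such that the following holds under (5) for $\kappa\le\kappa_0$. The number $a=\inf\{y:y\varphi(y)\ge1\}$ lies in $[b,2b]$, and
$$\bar{\mathbb E}E\le Cb^2,\qquad\bar{\mathbb E}(Y-a)^2\le C\kappa b^2,\qquad a\,\bar{\mathbb E}\tau\ge1-C\sqrt\kappa .$$

*Proof.* The claim $a\in[b,2b]$ follows from (5). Write $\mathcal E=\bar{\mathbb E}E$ and $d=\tau(Y-\tau)$, so that $d\ge b\tau/2$. Let $e$ be a unit vector parallel to $w$. Put $X=pp^\top+ww^\top$ and $\tilde X=\tilde p\tilde p^\top+\tilde w\tilde w^\top$. With $u=\theta p-\omega\zeta$, direct expansion gives
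$$\tilde X=X-2d\,ee^\top-uu^\top-\theta^2(w-\zeta)(w-\zeta)^\top.\tag{10}$$
By (9), $X^+=\tilde X+Z$, where $Z=\tilde pr^\top+r\tilde p^\top+rr^\top$ and $r=r_1^+$.

*Step 1: Energy.* Taking traces gives
$$2-2d-2\theta^2E-2\tau^2\le\mathbb E_kE^+-E\le2-2d.\tag{11}$$
Hence $\mathbb EE^k\le2k$, $\bar{\mathbb E}d\le1$ and $\bar{\mathbb E}\tau\le2/b$.

*Step 2: Equipartition.* By (9),
$$\mathbb E_k\langle p^+,w^+\rangle=\omega\theta(\|\tilde p\|^2+2-\|\tilde w\|^2)+(1-2\theta^2)\langle\tilde p,\tilde w\rangle .$$
Both $\|\tilde p-p\|$ and $\|\tilde w-w\|$ are at most $\theta^2\sqrt E+\tau$. Therefore
$$\mathbb E_k\langle p^+,w^+\rangle-\langle p,w\rangle=\theta(\|p\|^2-Y^2)+O(\theta^2E+\tau\sqrt E+\theta).$$
The average of the left side telescopes, and it has absolute value at most $1$ because $\mathbb EE^k\le2k$. Cauchy–Schwarz gives $\bar{\mathbb E}[\tau\sqrt E]\le\sqrt{2\mathcal E/b}$. Dividing by $\theta$ and using $b\ge\kappa^{-4}$, we obtain
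$$\big|\bar{\mathbb E}\|p\|^2-\bar{\mathbb E}Y^2\big|\le C\Big(\frac b\kappa+\theta\mathcal E+\frac{\sqrt{b\mathcal E}}\kappa\Big)\le C\kappa(\mathcal E+b^2).\tag{12}$$

*Step 3: Quartic drift.* By (10), $0\preceq\tilde X\preceq X-2d\,ee^\top$. As $e^\top Xe\ge Y^2$, this gives
$$\|\tilde X\|_F^2\le\|X\|_F^2-4dY^2+4d^2 .$$
Also $2\mathbb E_k\langle\tilde X,Z\rangle\le4E/n$, and
$$\|Z\|_F^2=2\|\tilde p\|^2\|r\|^2+2\langle\tilde p,r\rangle^2+4\langle\tilde p,r\rangle\|r\|^2+\|r\|^4 .$$
We have $\|\tilde p\|^2\le\min(E,\|p\|^2+\tau^2)$, $d^2\le\kappa^2E$ and $2\sqrt E\le\kappa E+1/\kappa$. Consequently
$$\mathbb E_k\|X^+\|_F^2\le\|X\|_F^2-4dY^2+4\|p\|^2+C\kappa(E+b^2).\tag{13}$$
For $0\le\alpha\le3b$, consider
$$L=\|X\|_F^2-2\alpha^2E+2\alpha^4 .$$
It is nonnegative because $X$ has rank at most two and trace $E$. Its initial value is $2\alpha^4$. Average its increments, using (13), the lower bound in (11), and (12). Since $\alpha^4/N\le81\kappa b^2$ and $\tau Y-d=\tau^2\le\kappa^2$, we get
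$$\bar{\mathbb E}\big[(Y^2-\alpha^2)(\tau Y-1)\big]\le C\kappa(\mathcal E+b^2).\tag{14}$$

*Step 4: Concentration.* Monotonicity gives $\varphi\le1/a$ to the left of $a$ and $\varphi\ge1/a$ to its right. By (8), $(Y-a)(\tau-1/a)\ge0$ whenever $|Y-a|>K$. Let $\Pi=(Y^2-a^2)(\tau Y-1)$. The two identities
$$\tau Y-1=\tau(Y-a)+a\Big(\tau-\frac1a\Big)=\frac{Y-a}a+Y\Big(\tau-\frac1a\Big)$$
show that $\Pi\ge\max(b\tau,1)(Y-a)^2$ on that event. On its complement, $|\Pi|\le Cb(1+b\tau)$. Since $\bar{\mathbb E}(1+b\tau)\le3$, we have $\bar{\mathbb E}\Pi\ge-Cb$, and (14) with $\alpha=a$ yields
$$\bar{\mathbb E}\big[(1+b\tau)(Y-a)^2\big]\le C\kappa(\mathcal E+b^2).\tag{15}$$
Together, (12) and (15) give $\mathcal E\le16b^2+C\kappa(\mathcal E+b^2)$. For small $\kappa$, this proves the first two estimates.

Finally, (14) with $\alpha=3b$ reads
$$\bar{\mathbb E}\Pi+(9b^2-a^2)(1-\bar{\mathbb E}[\tau Y])\le C\kappa b^2 ,$$
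so $\bar{\mathbb E}[\tau Y]\ge1-C\kappa$. By (15), $\bar{\mathbb E}\tau\le2/b$ and Cauchy–Schwarz, $|\bar{\mathbb E}[\tau(Y-a)]|\le C\sqrt\kappa$. This proves the third estimate. ∎

**Lemma 2 (Anti-concentration).** Fix $\kappa$, $n$, the law of $r$, the product $bs$ and a number $K'$. As $b\to\infty$,
$$\sup_{y\ge b}\bar{\mathbb P}(|Y-y|\le K')\to0,$$
uniformly over the thresholds and horizons allowed by (5).

*Proof.* Let $q=p+iw$ and $\theta=\sin\vartheta$. Then (9) becomes
$$q^+=e^{i\vartheta}(\omega q+r_1^+)-ie^{2i\vartheta}\zeta .$$
Unroll $M=\lfloor b^{0.7}\rfloor$ steps. For $k\ge M$,
$$w^k=w^\circ+\xi+O(Ms),\qquad\xi=\sum_{j=1}^M\omega^{j-1}\sin(j\vartheta)\,r_1^{k+1-j},$$
where $w^\circ$ is known at time $k-M$. Here $Ms\to0$, the coefficients are $(1+o(1))j\theta$, and $\|\xi\|=O(b^{0.4})$.

If $\|w^\circ\|<b/2$, then $Y^k<b-K'$ for large $b$. Otherwise, since $\|\xi\|^2/b\to0$,
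$$Y^k=\|w^\circ\|+\langle w^\circ/\|w^\circ\|,\xi\rangle+o(1)$$
uniformly. Conditionally on time $k-M$, the inner product is a sum of independent centred terms of size $o(1)$. Its variance has order $\theta^2M^3\asymp b^{0.1}$. By Lemma 5, it lies in any interval of fixed length with probability $o(1)$. The indices $k<M$ have vanishing weight. ∎

### D. Scenario 2: Long runs

**Theorem 2 (Every law with mean at most $\eta$ occurs).** Let $\nu$ be a bounded, centred, nondegenerate law on $\mathbb R$, such as a symmetrically truncated Gaussian. Let $\mu$ be a law on $[0,\infty)$ with mean at most $\eta$, and let $\delta>0$ and $m\ge1$.

For every sufficiently large $N$ there is a rescaled problem (6), with floor $\eta$ and dimension independent of $N$, with the following properties. The run starts at the solution and has exact $z$-steps. All coordinates of all $x$-residuals are i.i.d. copies of a multiple of $\nu$. Moreover:

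(a) The Lévy distance between $\mu_N$ and $\mu$ is at most $\delta$.

(b) Except for an expected fraction $\delta$ of the indices $k\le N$, the iterates $k,\dots,k+m$ and all their convex combinations have the same objective value.

Conversely, under the assumptions of Theorem 1 with $D=0$, every weak limit of laws $\mu_N$ has mean at most $\eta$.

*Proof.* The converse follows from Theorem 1 and Fatou's lemma.

For the construction, scale $\nu$ to variance $2/n$. Then $\Lambda$ depends only on $\nu$. Since the floor $1+1/n$ of (6) tends to $1$, it suffices to approximate a law $\mu$ with mean at most $1$.

Fix a small $\beta>0$. By rounding, shrinking and adding two light atoms, we may replace $\mu$ by a law with mean exactly $1-\beta$ and positive masses at points $0=t_0<t_1<\dots<t_J$, where $t_J\ge1$. The Lévy error tends to zero with $\beta$. Put
$$\pi_j=\mu[t_j,\infty)\in(0,1),\qquad s_j=(t_j-t_{j-1})/b\qquad(1\le j\le J).$$
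We choose $\kappa$ small, then $n=\lceil1/\kappa\rceil$, then $b$ large, and finally any $N\ge b^2/\kappa$.

*Step 1: Choice of thresholds.* Let $\ell$ equal $0$ on $(-\infty,-K-1]$, equal $1$ on $[-K,\infty)$, and be linear in between. On the box $[b,(1+\beta)b]^J$ of thresholds, define
$$F_j=\bar{\mathbb E}\,\ell(Y-b_j).$$
These functions are continuous. Indeed, $\psi$ depends on the thresholds continuously in the uniform norm on $[0,s]$, so $\operatorname{prox}_h$ depends on them continuously by Lemma 3.

Apply Brouwer's theorem to the map $(b_j)\mapsto(b_j+F_j-\pi_j)$, followed by projection onto the box. At a fixed point,
$$F_j\ge\pi_j\ \text{ unless }b_j=b,\qquad F_j\le\pi_j\ \text{ unless }b_j=(1+\beta)b.\tag{16}$$
Lemma 1 and Chebyshev's inequality give
$$\bar{\mathbb P}(|Y-a|>\beta b/4)\le C\kappa/\beta^2\le\min(\pi_J,1-\pi_1).\tag{17}$$

Suppose that $a<(1+\beta/2)b$. By (17), $F_j\le\pi_j$ also holds when $b_j=(1+\beta)b$, and hence for all $j$. Then (8) gives
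$$\bar{\mathbb E}\tau\le\sum_js_jF_j\le\sum_js_j\pi_j=(1-\beta)/b .$$
Thus $a\bar{\mathbb E}\tau\le1-\beta/2$, which contradicts Lemma 1 for small $\kappa$. Therefore $a\ge(1+\beta/2)b$. Now (17) gives $F_j\ge\pi_j$ when $b_j=b$. By (16), this inequality holds for all $j$.

*Step 2: The law.* Given $j$, let $b_i$ be the largest of $b_1,\dots,b_j$. If $Y>b_i+K$, then (8) gives $\tau\ge t_j/b$, and so $\Delta\ge t_j$. By Lemma 2,
$$\bar{\mathbb P}(\Delta\ge t_j)\ge F_i-\bar{\mathbb P}(|Y-b_i|\le K+1)\ge\pi_j-o(1)$$
as $b\to\infty$. Hence $\bar{\mathbb P}(\Delta>u)\ge\mu(u,\infty)-o(1)$ uniformly in $u$. Theorem 1 gives $\bar{\mathbb E}\Delta\le1+1/n$. It follows that
$$\int_0^\infty\big|\bar{\mathbb P}(\Delta>u)-\mu(u,\infty)\big|\,du\le\beta+\frac1n+o(1).$$
This proves (a).

*Step 3: Windows.* By (9), $|Y^+-Y|\le2\theta\sqrt E+\theta\Lambda+s$. By Lemma 1, this has average at most $C$. Markov's inequality shows that $Y$ moves by at most $K''=4Cm/\delta$ during $m$ steps, outside a set of $\bar{\mathbb P}$-measure $\delta/4+m/N$.

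By Lemma 2, we also have $|Y^k-b_j|>K+K''$ for every $j$, outside a set of measure $o(1)$. When both conditions hold, (8) makes $\tau$ constant on the window. The objective depends only on $\tau$ on the convex domain of $h$, which proves (b). ∎

### E. Scenario 3: A finite horizon

Let $V_N(t)$ be the supremum of $\mu_N(t\eta,\infty)$ over all runs that start at a saddle point and satisfy Assumptions 1 and 2 with $\varepsilon_0=\eta$.

**Theorem 3 (Worst-case violation frequency).**

(a) For every $\delta\in(0,1)$ there is $C_\delta$ such that
$$\frac{1-\delta}t\le V_N(t)\le\frac1t\qquad\text{whenever }t\ge1\text{ and }N\ge C_\delta t^2\log^2(2t).$$
The lower bound holds for a problem independent of $N$, of dimension at most $C_\delta\log(2t)$. Its $z$-steps are exact, and its $x$-residuals are i.i.d. and uniform on a sphere.

(b) For an absolute constant $C$ and all $t>0$, $N\ge1$,
$$V_N(t)\le(N+1)^2\exp\Big(-\frac t{C\sqrt N\log(2N)}\Big).$$

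*Proof of (a).* The upper bound follows from Theorem 1 and Markov's inequality.

For the lower bound, let $r$ be uniform on the sphere of radius $R=\sqrt{2(n+1)/n}$ in $\mathbb R^{n+1}$. Then $\Lambda=2$ is admissible, and $\varepsilon_g^k=\eta=1+1/n$ for every $k$. In (6), take $J=1$ and
$$T=(1+2\kappa)t,\quad n=\Big\lceil\max\Big(\frac1\kappa,16\log\frac{2T}\kappa\Big)\Big\rceil,\quad b_1=b=\max\Big(\kappa^{-4},\frac{nT}\kappa\Big),\quad s=\frac Tb .$$
For fixed $\kappa$, the assumed bound on $N$ ensures (5). Here $a=b$, so Lemma 1 gives
$$\bar{\mathbb P}(\tau>0)\ge\bar{\mathbb E}\tau/s\ge(1-C\sqrt\kappa)/T.\tag{18}$$

Put $U=Y+w_0$. By (7), $\tau>0$ exactly when $U>b$, and $\tau=s$ exactly when $U\ge b+2s$. By (9), $U^k$ differs from $r_0^k$ plus a quantity known at time $k-1$ by at most $2\theta\le s$. Let $H(u)=\mathbb P(r_0>u)$. For some $u$ known at time $k-1$, we therefore have
$$\mathbb P_{k-1}(\tau^k>0)\le H(u),\qquad\mathbb P_{k-1}(\tau^k=s)\ge H(u+4s).$$

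The density of $r_0$ is proportional to $(1-y^2/R^2)^{(n-2)/2}$. Its logarithmic derivative is at most $n$ in absolute value on $[-1,1]$. Lemma 6 gives $\mathbb P(|r_0|>1/2)\le2e^{-n/16}\le\kappa/T$. Shifting the density on $[-1/2,1/2]$ by $4s$, and using $ns\le\kappa$, we obtain for every $u$
$$H(u+4s)\ge e^{-4\kappa}\big(H(u)-\kappa/T\big).$$
With (18), this gives $\bar{\mathbb P}(\tau=s)\ge(1-C\sqrt\kappa)/T$. On that event $\Delta=T>t\eta$. Choosing $\kappa$ small in terms of $\delta$ completes the proof. ∎

*Proof of (b).* We compare the run with restarted exact trajectories, an idea taken from [9], [10]. Use the notation of Theorem 1, and put $\sigma=\sqrt{2\eta}$, which bounds every residual. The map
$$R_h(y)=y+2\tilde B\operatorname{prox}_h(-\tilde B^\top y)$$
is nonexpansive, because $\tilde B$ is an isometry and $\operatorname{prox}_h$ is firmly nonexpansive. Define $R_g$ likewise, and let $\mathcal T=\frac12(I+R_gQR_h)$. Then $\mathcal T0=0=y^0$, and (2) becomes
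$$\hat y^k=Q(R_hy^k+2\tilde Br_z^k),\qquad2y^{k+1}-y^k=R_g\hat y^k+2\tilde Ar_x^{k+1}.$$
In particular, $\|y^{k+1}-\mathcal Ty^k\|\le2\sigma$.

The vector $y^k$ is known before $r_z^k$ is drawn. Let $u$ be any other vector known at that time. Expanding the two noisy reflections and applying the parallelogram law gives
$$\|y^{k+1}-\mathcal Tu\|^2+\|\rho^k-(u-\mathcal Tu)\|^2\le\|y^k-u\|^2+\xi^k+4\sigma^2,\tag{19}$$
where
$$\xi^k=2\langle R_hy^k-R_hu,\tilde Br_z^k\rangle+2\langle R_g\hat y^k-R_gQR_hu,\tilde Ar_x^{k+1}\rangle .$$
This variable is conditionally centred, and $|\xi^k|\le4\sigma(\|y^k-u\|+\sigma)$.

Fix $G\ge4$, $j\ge0$ and $m\ge1$ with $j+m\le N+1$. Put
$$u^i=\mathcal T^{i-j}y^j,\qquad\bar\rho^i=u^i-\mathcal Tu^i,\qquad\Theta=G\sigma^2m .$$
Sum (19) from time $j$. Until the partial sums of $\xi^i$ exceed $\Theta$, we have $\|y^i-u^i\|^2\le2\Theta$, and hence $|\xi^i|\le8\sigma\sqrt\Theta$. Apply Lemma 4 to the stopped sums. With probability at least $1-e^{-G/128}$,
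$$\|y^{j+m}-u^{j+m}\|^2+\sum_{i=j}^{j+m-1}\|\rho^i-\bar\rho^i\|^2\le2G\sigma^2m.\tag{20}$$
By a union bound, (20) holds for all pairs $(j,m)$ with probability at least $1-(N+1)^2e^{-G/128}$. We work on this event.

Taking $j=0$ gives $\|y^k\|\le\sigma\sqrt{2Gk}$. Next let $j<k\le N$ and $m=k-j+1$. At least $m/2$ indices $i\le k$ satisfy $k-i\le(k-j)/2$. By (20), one of them has $\|\rho^i-\bar\rho^i\|\le2\sigma\sqrt G$. Nonexpansiveness gives $\|\bar\rho^i\|\le\|\bar\rho^j\|\le\|\rho^j\|+2\sigma$, so
$$\|\rho^i\|\le\|\rho^j\|+3\sigma\sqrt G .$$
Starting from $j=0$, where $\|\rho^0\|\le2\sigma$, at most $\log_2(2N)$ such halvings reach $k$. Thus $\|\rho^k\|\le C\sigma\sqrt G\log(2N)$.

Finally, $\|\bar z^k\|\le\|y^k\|$ and $\|\bar x^{k+1}\|\le\|y^k\|+2\sigma$. Equations (3) and (4) now give
$$g(x^{k+1})+h(z^k)\le C\eta G\sqrt N\log(2N),\qquad0\le k\le N .$$
Both terms are nonnegative, so twice this bound controls every $\Delta^k$. Choose $G$ to match the level $t\eta$. If that choice gives $G<4$, the claimed bound exceeds $1$ and is trivial. ∎

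### F. Scenario 4: No coupling constraint

With $A=0$ and no $z$-block, (1) is the inexact proximal point method. Its tail is exponential at every horizon.

**Theorem 4 (Uncoupled case).** Let $g$ be closed, proper and convex, let $x^0$ minimize $g$, and let $x^{k+1}\in\operatorname{prox}_g^{\varepsilon_0}(x^k)$ satisfy M.1. Then $\mu_N(t\varepsilon_0,\infty)\le4\cdot2^{-t/2}$ for all $N\ge1$ and $t\ge0$.

*Proof.* Normalize $\varepsilon_0=1$ and $\min g=0$. Put
$$M^k=g(\bar x^{k+1})+\tfrac12\|\bar x^{k+1}-x^k\|^2,$$
so that $\Delta^{k+1}\le M^k+1$. For $t\ge0$, let $\Phi(x)=\frac12\operatorname{dist}(x,\{g\le t\})^2$. We claim that
$$(M^k-t)_+\le\Phi(x^k)-\Phi(\bar x^{k+1}).$$
If $M^k\le t$, then $\Phi(\bar x^{k+1})=0$. Otherwise, apply Lemma 3 with $\varepsilon=0$ and with $u$ the projection of $x^k$ onto $\{g\le t\}$.

By M.1, $\mathbb E_k\Phi(x^{k+1})\le\Phi(\bar x^{k+1})+1$. Moreover, $\Phi(x^{k+1})=0$ when $M^k\le t-1$. Let $F(t)=N^{-1}\sum_{k<N}\mathbb E(M^k-t)_+$. Telescoping gives
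$$F(t)\le\frac1N\sum_{k<N}\mathbb P(M^k>t-1)\le F(t-2)-F(t).$$
Hence $F(0)\le1$ and $F(t)\le2^{-\lfloor t/2\rfloor}$. For $t\ge2$, we conclude that $\mu_N(t,\infty)\le F(t-2)\le4\cdot2^{-t/2}$. Smaller $t$ are trivial. ∎

## III. APPLICATION TO THE EMPIRICAL PROBABILITY

Let $\mathcal B_k(\gamma)$ denote the right-hand side of the probabilistic bound in [1].

**Corollary 1.** For every $\gamma,\delta>0$ there are a convex problem and a horizon $N$ with the following property. For a run started at the solution, with i.i.d. truncated Gaussian residuals, the expected fraction of indices $k\le N$ with $f^k-f^\star<\mathcal B_k(\gamma)$ is below $\delta$.

*Proof.* Assume $\delta<1$. Use Theorem 2 with mass $\delta/4$ at zero and the remaining mass at $\eta/(1-\delta/4)$. With a sufficiently accurate approximation, the gap exceeds $(1+\delta/8)\eta$ outside an expected fraction $\delta/2$ of the indices.

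In these problems,
$$\mathcal B_k(\gamma)=\eta+O(\gamma/\sqrt k)+O\big((1+\|x^k\|^2)/k\big).$$
Keep $b$ fixed and let $N\to\infty$. The coordinate $x_0$ is bounded, so Lemma 1 bounds $\bar{\mathbb E}\|x\|^2$ independently of $N$. Therefore $\mathcal B_k(\gamma)\le(1+\delta/8)\eta$ outside a vanishing expected fraction of the indices. ∎

**Remark 2 (Other versions of the scheme).** The examples also apply to classical ADMM, which has no proximal terms. Replace $A$ by $(A;\Sigma_1^{1/2})$ and add a cost-free $z$-block. The original variables follow the same recursion, and both new matrices $\Sigma_i$ vanish.

The positive definite $\Sigma_i$ required in [1] are obtained by multiplying $A$ and $B$ by a factor slightly below $1$. At a fixed horizon, the iterates depend continuously on this factor, and $h$ is continuous on its domain. The lower bounds therefore persist, with the factor depending on $N$ and with the equality in Theorem 2(b) holding to within $\delta$.

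## IV. CONCLUSION

For convex problems with centred errors and long runs, a certificate for the gap of individual ADMM iterates that depends only on the error level can assert no more than the mean bound implies. A failure frequency $\alpha$ requires a level of about $\eta/\alpha$. For bounded errors and no coupling constraint, a level of order $\varepsilon_0\log(1/\alpha)$ suffices.

These are worst-case statements. The hard problems are nonsmooth and not strongly convex, so they do not contradict the experiments in [1]. The lower bounds concern individual iterates and fixed windows, not the average of the whole run. The behaviour of $V_N(t)$ between $\sqrt N/\log N$ and $\sqrt N\log^2N$, and the sharp constant in a fixed dimension, remain open.

## APPENDIX: SOME KNOWN RESULTS

**Lemma 3 (Strong convexity of the proximal subproblem).** Let $g$ be closed, proper and convex, let $x\in\operatorname{prox}_g^\varepsilon(\Gamma)$, and let $\bar x=\operatorname{prox}_g(\Gamma)$. For every $u$,
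$$g(x)+\tfrac12\|x-\Gamma\|^2\le\varepsilon+g(u)+\tfrac12\|u-\Gamma\|^2-\tfrac12\|u-\bar x\|^2 .$$
In particular, $\|x-\bar x\|^2\le2\varepsilon$.

**Lemma 4 (Azuma–Hoeffding).** A sum of $m$ martingale differences, each bounded in absolute value by $L$, exceeds $\Theta>0$ with probability at most $\exp(-\Theta^2/(2mL^2))$.

**Lemma 5 (Berry–Esseen).** Let $S$ be a sum of independent centred variables, each bounded in absolute value by $L$, with total variance $\varsigma^2>0$. The distribution function of $S/\varsigma$ differs from the standard normal one by at most $CL/\varsigma$, where $C$ is absolute.

**Lemma 6 (Spherical caps [17]).** If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(u_1\ge y)\le e^{-dy^2/2}$ for $0\le y<1$.
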